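\documentclass[a4paper,onecolumn,number,preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Minimax Linear Regulator Theorems\\ for Positive Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gurpegui, Jeeninga, Tegling and Rantzer solved a continuous-time minimax control problem for positive linear systems with linear cost, a state-bounded disturbance and an unbounded nonnegative disturbance. When the value is finite for all initial states, it is linear, and its coefficients are given by a differential equation (finite horizon) or by the least nonnegative solution of an algebraic equation (infinite horizon). We give a short proof of both theorems under the original Metzler and sign hypotheses, asking of a policy only that its closed loop have solutions. The product rule yields one cost bound for each player, and the disturbance's bound remains valid when the horizon is prolonged. Playing the two strategies against each other then supplies all the monotonicity that is needed. The proof uses no Hamilton--Jacobi--Isaacs theory, no comparison theorem for nonlinear differential equations and no information on the asymptotic behavior of the state.
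\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Motivation}

Positive systems with linear cost form one of the few classes of optimal control problems that can be solved explicitly. In discrete time this was shown by Rantzer~\cite{Rantzer} and developed by Li and Rantzer~\cite{LiRantzer}, with extensions to minimax problems in~\cite{GTR} and to general cones in~\cite{PatesRantzer}. In continuous time, Blanchini et al.~\cite{Blanchini23} solved a closely related problem for compartmental models, including a worst-case nonnegative disturbance.

Gurpegui, Jeeninga, Tegling and Rantzer~\cite{GJTR} treat the continuous-time game with both a nonnegative and a state-bounded disturbance. Their main results, \cite[Theorems~1 and~3]{GJTR}, determine when the value is finite and give the value and an optimal linear feedback, on finite and infinite horizons respectively. Neither stability nor detectability is assumed, and the running cost may change sign. Their proof combines a decomposition of the cost with three further ingredients: the characterization of the value of a differential game as the minimax solution of the Hamilton--Jacobi--Isaacs (HJI) equation~\cite{Subbotin}, a comparison theorem for cooperative systems~\cite{Smith}, and a passage to the limit in the finite-horizon feedback laws, which serves to remove a boundary term at infinity.

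We know of no other proof in this generality. Recent stochastic versions concern a single player, with finite-horizon or discounted cost~\cite{GTaR} or in discrete time~\cite{AlAhdabLeth}. Min--max problems for bilinear positive systems are solved in~\cite{Blanchini26}; according to its abstract, which is the only part we have seen, that paper also works with the HJI equation.

This paper proves both theorems of~\cite{GJTR}, under the hypotheses~\eqref{ass_a}--\eqref{ass_s} of that work and with the conventions made explicit in Section~\ref{sec:setup}. The cost decomposition is kept, and the other three ingredients are removed:
\begin{enumerate}[C1.]
\item One family of disturbances gives the lower bound on the value and the necessity of the condition on the disturbance penalty, for finite and infinite horizons at once. It is obtained by continuing the finite-horizon costate by zero beyond its terminal time. No theorem on differential games is used.
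\item Playing these disturbances against the candidate controllers shows, in a single inequality, that the costate increases with the horizon and stays below every nonnegative equilibrium. This replaces the comparison theorem.
\item Every boundary term is zero or has a favorable sign at finite time. Hence no limit of policies or states is needed, and the infinite-horizon theorem reduces to the convergence of a bounded monotone curve in $\RR^n$.
\end{enumerate}

The devices themselves have classical precedents. Identity~\eqref{identity} below is the differential form of the decomposition in the proof of~\cite[Theorem~1]{GJTR}, with one residual term added. It is the linear counterpart of completing the square. Reaching the least solution as a monotone limit of finite-horizon solutions is standard in linear-quadratic theory~\cite{Kalman,BasarBernhard}, and the same limit is used for discrete-time positive systems in~\cite{PatesRantzer}. In $H_\infty$ control, a disturbance is prolonged by switching it off~\cite{BasarBernhard}. Here that can make the running cost negative, so we switch off the costate instead. Comparing two guarantees along a common trajectory is a familiar argument in differential games~\cite{KrasovskiiSubbotin}. Our contribution is to show that these devices suffice for the complete result.

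\subsection{Problem Setup}\label{sec:setup}

The dynamics, running cost and constraints are
\begin{equation}\label{system}
\begin{aligned}
&\dot x=Ax+Bu+Fw+Hv,\qquad x(0)=x_0\in\RR^n_+,\\
&z=s\T x+r\T u-\gamma\T w-\delta\T v,\\
&|u|\le Ex,\qquad |v|\le Gx,\qquad w\ge 0,
\end{aligned}
\end{equation}
with control $u$ and disturbances $v$, $w$. Inequalities and absolute values are entrywise. Throughout,
\begin{gather*}
A\in\RR^{n\times n},\quad B\in\RR^{n\times m},\quad H\in\RR^{n\times c},\quad s\in\RR^n,\quad r\in\RR^m,\quad \delta\in\RR^c,\\
E\in\RR_+^{m\times n},\quad F\in\RR_+^{n\times l},\quad G\in\RR_+^{c\times n},\quad \gamma\in\RR^l_+ .
\end{gather*}
The hypotheses are
\begin{align}
&A-|B|E-|H|G\ \text{ is Metzler},\label{ass_a}\\
&s\ge E\T|r|-G\T|\delta|.\label{ass_s}
\end{align}
The further assumption in~\cite{GJTR} that $E$ has no zero row will not be needed.

Fix a horizon $T\in[0,\infty]$. A \emph{trajectory} consists of locally integrable inputs $u,v,w$ and a locally absolutely continuous state $x$ that satisfy~\eqref{system} almost everywhere up to time $T$. A \emph{control gain} is a function $K(t)=D(t)E$, where $D(t)$ is measurable and diagonal with entries in $[-1,1]$. A \emph{disturbance gain} $L(t)$ is defined in the same way with $G$ in place of $E$. On every trajectory,
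\begin{equation}\label{gains}
u=-Kx,\qquad v=Lx
\end{equation}
for some gains: take the diagonal entries $-u_i/(Ex)_i$ and $v_j/(Gx)_j$, with $0/0=0$.

A \emph{policy} is a feedback law $u=\mu(t,x)$, possibly nonlinear or discontinuous, whose closed loop has solutions. This means that for every $x_0\ge0$, every disturbance gain $L$ and every continuous $w\ge0$, there is at least one trajectory with $u=\mu(t,x)$ and $v=Lx$. Solvability is implicit in~\cite{GJTR}, since the cost is otherwise undefined.

The cost of a trajectory is
\[
J_S=\int_0^S z\dd t\quad (S<\infty),\qquad J_\infty=\limsup_{S\to\infty}J_S .
\]
Remark~\ref{rem:conventions} shows that the other usual readings of the improper integral give the same result.

\subsection{Notation and Preliminaries}

A square matrix is \emph{Metzler} if it has no negative entry off the diagonal. We write $\mathbf 1$ for the vector of ones, $y_+$ for the entrywise positive part of $y$, and $\|y\|$ for the Euclidean norm. The sign function acts entrywise and is set-valued at the origin, with $\sign(0)=[-1,1]$.

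Two textbook facts about differential equations are used; see, e.g., \cite[Appendix~C]{Sontag}. First, an initial value problem with a globally Lipschitz autonomous right-hand side has a unique solution for all times. Second, the same is true of a linear equation with bounded measurable coefficients and locally integrable forcing, and its solution is the limit of the Picard iterates. The second fact gives the usual positivity property.

\begin{enumerate}
\item[(P)] \emph{Under~\eqref{ass_a}, any gains $K,L$, any locally integrable $w\ge0$ and any $x_0\ge0$ determine a trajectory through~\eqref{gains}. On every trajectory, $x\ge0$.}
\end{enumerate}

To see this, choose $h$ with $A-|B|E-|H|G+hI\ge0$. Under~\eqref{gains}, the function $y=e^{ht}x$ solves
\[
\dot y=(A-BK+HL+hI)\,y+e^{ht}Fw,\qquad y(0)=x_0 .
\]
The coefficient matrix, the forcing and the initial value are nonnegative, hence so are all Picard iterates. Thus $x\ge0$, which gives $|Kx|\le Ex$ and $|Lx|\le Gx$. Since every trajectory has the form~\eqref{gains}, (P) follows. In particular, every control gain defines a policy.

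\section{The Minimax Linear Regulator Problem}

The problem is to determine
\begin{equation}\label{value}
J_T^*(x_0)=\inf_\mu\ \sup_{v,w}\ J_T ,
\end{equation}
where the supremum runs over all trajectories from $x_0$ with $u=\mu(t,x)$. For $p\in\RR^n$ define
\begin{gather*}
f(p)=s+A\T p-E\T|r+B\T p|+G\T|H\T p-\delta|,\\
\mathcal K(p)=\diag\big(\sign(r+B\T p)\big)E,\qquad
\mathcal L(p)=\diag\big(\sign(H\T p-\delta)\big)G .
\end{gather*}
The map $f$ is globally Lipschitz, and~\eqref{ass_s} says exactly that $f(0)\ge0$. If $p(t)$ is continuous, choosing the value $0$ for $\sign(0)$ gives measurable selections from $\mathcal K(p(t))$ and $\mathcal L(p(t))$, and these are gains.

\subsection{Finite Horizon}

\begin{thm}[{\cite[Theorem~1]{GJTR}}]\label{thm:finite}
Assume~\eqref{ass_a}--\eqref{ass_s} and let $0\le T<\infty$. The following are equivalent:
\begin{enumerate}[(i)]
\item $J_T^*(x_0)$ is finite for every $x_0\in\RR^n_+$.
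\item The terminal value problem
\begin{equation}\label{ode}
-\dot p=f(p),\qquad p(T)=0,
\end{equation}
has a unique solution, and $F\T p(0)\le\gamma$.
\end{enumerate}
In that case $J^*_T(x_0)=p(0)\T x_0$, and $u=-K(t)x$ is optimal for every measurable choice of $K(t)\in\mathcal K(p(t))$.
\end{thm}

All horizons are handled by a single curve. Define $q:\RR\to\RR^n$ by
\begin{equation}\label{q}
q(t)=0\quad(t\le0),\qquad \dot q(t)=f(q(t))\quad(t>0),
\end{equation}
with $q$ continuous at $0$. Since $f$ is Lipschitz, $q$ is well defined, and~\eqref{ode} always has the unique solution $p(t)=q(T-t)$. Both theorems follow from the next lemma.

\begin{lem}\label{lem}
Assume~\eqref{ass_a}--\eqref{ass_s}. Let $0\le\tau\le S<\infty$ and $N\ge0$. In (a) and (c), let $p:[0,S]\to\RR^n$ be any solution of $-\dot p=f(p)$ with $p(S)\ge0$.
\begin{enumerate}[(a)]
\item Every trajectory with $u=-Kx$, $K(t)\in\mathcal K(p(t))$, satisfies
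\[
J_S\le p(0)\T x_0+\int_0^S(F\T p-\gamma)\T w\dd t .
\]
\item Every trajectory with $v=Lx$, $L(t)\in\mathcal L(q(\tau-t))$, and $w(t)=N\big(F\T q(\tau-t)-\gamma\big)_+$ satisfies
\[
J_S\ge q(\tau)\T x_0+N\int_0^\tau\big\|(F\T q(t)-\gamma)_+\big\|^2\dd t .
\]
\item $q(\tau)\le p(0)$. In particular, $q$ is nondecreasing, and $q\le\hat p$ for every $\hat p\ge0$ with $f(\hat p)=0$.
\item For $T\in[\tau,\infty]$ and $x_0\ge0$ we have $J_T^*(x_0)\ge q(\tau)\T x_0$. If $J_T^*(x_0)<\infty$, then $F\T q(\tau)\le\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\lambda:[0,S]\to\RR^n$ be Lipschitz, and put $a=r+B\T\lambda$ and $b=H\T\lambda-\delta$. On any trajectory, the product rule gives almost everywhere
\begin{align}
z+\frac{\mathrm d}{\mathrm dt}(\lambda\T x)
&=(\dot\lambda+s+A\T\lambda)\T x+a\T u+b\T v+(F\T\lambda-\gamma)\T w\notag\\
&=\big(\dot\lambda+f(\lambda)\big)\T x+U-V+(F\T\lambda-\gamma)\T w,\label{identity}
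\end{align}
where
\[
U=|a|\T Ex+a\T u,\qquad V=|b|\T Gx-b\T v .
\]
The constraints give $U,V\ge0$. Moreover, $U=0$ if $u\in-\mathcal K(\lambda)x$, and $V=0$ if $v\in\mathcal L(\lambda)x$. Recall from (P) that $x\ge0$.

(a) Take $\lambda=p$. Then $\dot\lambda+f(\lambda)=0$ and $U=0$, so~\eqref{identity} is at most $(F\T p-\gamma)\T w$. Integrate over $[0,S]$ and use $p(S)\T x(S)\ge0$.

(b) Take $\lambda(t)=q(\tau-t)$. Then $\dot\lambda+f(\lambda)$ equals $0$ for $t<\tau$ and $f(0)\ge0$ for $t>\tau$. Since $V=0$, \eqref{identity} is at least
\[
(F\T\lambda-\gamma)\T w=N\|(F\T\lambda-\gamma)_+\|^2\ge0 .
\]
Integrate over $[0,S]$ and use $\lambda(S)=0$.

(c) Use the gains of (a) and (b) together, with $N=0$ and hence $w=0$. By (P), they produce a trajectory from every $x_0\ge0$, and on it
\[
q(\tau)\T x_0\le J_S\le p(0)\T x_0 .
\]
Hence $q(\tau)\le p(0)$. The choices $p(t)=q(S-t)$ and $p(t)\equiv\hat p$ give $q(\tau)\le q(S)$ and $q(\tau)\le\hat p$.

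(d) Every policy has a trajectory of the kind in (b), and the bound in (b) does not depend on $S$. It is therefore a lower bound on $J_T^*(x_0)$ for every $N\ge0$. Taking $N=0$ gives the first claim. If $F\T q(\tau)\le\gamma$ fails, then $\tau>0$ because $\gamma\ge0$, and the integral in (b) is positive by continuity. Letting $N\to\infty$ gives $J_T^*(x_0)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Recall that $p(t)=q(T-t)$ is the unique solution of~\eqref{ode}.

$(i)\Longrightarrow(ii)$ This is Lemma~\ref{lem}(d) with $\tau=T$.

$(ii)\Longrightarrow(i)$ Since $q$ is nondecreasing and $F\ge0$, we have $F\T p(t)\le F\T p(0)\le\gamma$ on $[0,T]$. By Lemma~\ref{lem}(a), the policy $u=-K(t)x$ therefore costs at most $p(0)\T x_0$ against every disturbance. By Lemma~\ref{lem}(d), $J_T^*(x_0)\ge p(0)\T x_0$. This proves $(i)$, the formula for the value and the optimality of $K(t)$.
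\end{proof}

\subsection{Infinite Horizon}

\begin{thm}[{\cite[Theorem~3]{GJTR}}]\label{thm:infinite}
Assume~\eqref{ass_a}--\eqref{ass_s}. The following are equivalent:
\begin{enumerate}[(i)]
\item $J_\infty^*(x_0)$ is finite for every $x_0\in\RR^n_+$.
\item The set
\[
\mathcal P=\{\hat p\in\RR^n_+:\ f(\hat p)=0,\ F\T\hat p\le\gamma\}
\]
contains an element $p$, necessarily unique, with $p\le\hat p$ for all $\hat p\in\mathcal P$.
\end{enumerate}
In that case $J_\infty^*(x_0)=p\T x_0$, and $u=-Kx$ is optimal for every $K\in\mathcal K(p)$.
\end{thm}

\begin{proof}
$(i)\Longrightarrow(ii)$ By Lemma~\ref{lem}(d), $\mathbf 1\T q(\tau)\le J_\infty^*(\mathbf 1)$ and $F\T q(\tau)\le\gamma$ for all $\tau\ge0$. Since $q$ is nondecreasing and starts at $0$, it converges to some $p\ge0$ with $F\T p\le\gamma$. Its derivative $f(q)$ tends to $f(p)$, which must vanish because $q$ is bounded. Thus $p\in\mathcal P$, and Lemma~\ref{lem}(c) gives $p\le\hat p$ for all $\hat p\in\mathcal P$.

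$(ii)\Longrightarrow(i)$ Let $K\in\mathcal K(p)$. By Lemma~\ref{lem}(a), applied to the constant solution $p$, the policy $u=-Kx$ ensures $J_S\le p\T x_0$ for every $S$ and every disturbance. Together with Lemma~\ref{lem}(d), this gives
\[
q(\tau)\T x_0\le J_\infty^*(x_0)\le p\T x_0\qquad\text{for all }\tau\ge0 .
\]
So $(i)$ holds. By the first part, $q(\tau)$ then tends to the least element of $\mathcal P$, which is $p$. Hence $J_\infty^*(x_0)=p\T x_0$ and $K$ is optimal.
\end{proof}

\begin{rem}\label{rem:conventions}
The bounds in Lemma~\ref{lem}(a)--(b) hold on individual trajectories and for all $S\ge\tau$. Both theorems therefore remain true if policies may have memory. Theorem~\ref{thm:infinite} also remains true if only static policies $\mu(x)$ are allowed, or if $\limsup$ is replaced by $\liminf$. Finally, one may restrict~\eqref{value} to trajectories whose cost integral exists in $[-\infty,\infty]$, because in (b) identity~\eqref{identity} gives $z\ge0$ after time $\tau$.
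\end{rem}

\begin{rem}
Minimality refers to nonnegative solutions, as it does in the proof in~\cite{GJTR}. It cannot refer to all real solutions. For scalar data with $B=E=s=1$ and all other parameters zero, $f(p)=1-|p|$ has the roots $\pm1$, while the value is $x_0$.
\end{rem}

The following example explains why the disturbance is built from $q$ and not from its limit $p$.

\begin{exmp}
Take scalar data with $E=G=H=\delta=1$ and all other parameters zero. Then~\eqref{ass_a}--\eqref{ass_s} hold, and
\[
\dot x=v,\qquad |v|\le x,\qquad J_S=x_0-x(S).
\]
Here $f(p)=|p-1|$ and $q(\tau)=1-e^{-\tau}$, so $p=1$ and the value is $x_0$. The set $\mathcal L(p)=[-1,1]$ contains $L=0$, for which the cost is zero and $p\,x(t)=x_0$ for all $t$. Thus, for $x_0>0$, a disturbance can attain the maximum in the stationary HJI equation without attaining the value, and the boundary term $p\T x(t)$ need not tend to zero. In contrast, $\mathcal L(q(\tau-t))=\{-1\}$ for all $t$, and the disturbance $v=-x$ yields $J_\infty=x_0$.
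\end{exmp}

\section{Conclusions}

Under~\eqref{ass_a}--\eqref{ass_s}, the finite- and infinite-horizon theorems of~\cite{GJTR} follow from the product rule, basic existence theory for differential equations and monotone convergence. Each of the two hypotheses enters at one point. The Metzler condition keeps the state nonnegative, and the condition $f(0)\ge0$ lets the disturbance keep, on any longer horizon, the cost that it can enforce on a shorter one. The order properties of the costate equation then follow from the game itself. The results of~\cite{GJTR} on value iteration, detectability and linear programming are separate from these two theorems and have not been revisited here.

\end{document}
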